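\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\GapSVP}{\mathrm{GapSVP}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Poly-time learnability and pseudorandomness of long addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks from which digits of a sum one can learn to add. The setting is the arithmetic learning problem of Abbe and Sandon: $n$ random $n$-digit numbers are added in base $n$, and everything is written in an unknown alphabet. They noted that the last digit of the sum exposes the alphabet through linear algebra. We show that away from the two ends of the sum, the problem is a lattice problem.

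(1) {\it Long runs of digits can be learned.} Any $w$ consecutive digits can be learned in time $\poly(n)\,(2n/w)^{O(n/w)}$. The first digit can be learned with statistical queries.

(2) {\it Shorter runs are pseudorandom.} Under the Learning With Errors (LWE) assumption with subexponential modulus, any $n^{1-\epsilon}$ digits that avoid the first position and the last $\omega(1)$ positions are indistinguishable from random symbols. The same holds for the entire sum once $n^{\epsilon}$ suitably placed digits are erased. Under exponential hardness of LWE, the exponent $n/w$ in (1) is optimal up to logarithmic factors for learners with polynomially many samples.

Finally, a lattice assumption is necessary. Learning a large enough constant number of consecutive middle digits in poly-time is equivalent to approximating the length of the shortest vector of every lattice within some polynomial factor.
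\end{abstract}

\section{Introduction}

\subsection{Context and this paper}

Abbe and Sandon \cite{AS} proved that SGD on a suitably initialized neural net can emulate any poly-time learner, whereas noisy GD fails on function distributions of low cross-predictability. Parities are their main example of a task on which the two differ. In \cite[Section 4.3]{AS} they propose a second one, {\it arithmetic learning}. The learner sees a long addition in which one digit of the result is displayed, and it is not told which symbol stands for which digit. A sequence model is in this position at the start of training, since its tokens are arbitrary names.

Abbe and Sandon observe that this task has low cross-predictability. They also observe that it is efficiently learnable: one keeps the samples that display the {\it last} digit of the sum and solves linear equations modulo $n$. This algorithm discards all but a $1/n$ fraction of the samples, which raises the following question.
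\begin{center}
{\it Can anything be learned from the other digits, and how many of them does it take?}
\end{center}
No information is missing from those samples. The summands are uniform and fully visible, the labels have no noise, and there are only $n!$ hypotheses. The only new feature is the carry.

(i) We show that the carry makes the discarded samples pseudorandom, apart from those that display one of the last few positions. The assumption is LWE, and hence the worst-case hardness of lattice problems. So deleting a vanishing fraction of the samples turns a task that SGD can learn into one that no efficient algorithm can learn.

(ii) The hardness persists when almost all of the sum is displayed, as long as the erased digits cut it into runs of length $n^{1-\epsilon}$, separated by $\omega(1)$ positions.

(iii) Conversely, lattice reduction learns from a run of any length, in a time that matches the lower bound. Together, the two directions give an equivalence between this average-case learning problem and a worst-case lattice problem.

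\subsection{Problem formulations and learning objectives}

Let $\Sigma=\{0,\dots,n-1\}$ be the set of {\it symbols}. A {\it key} is a permutation $\pi$ of $\Sigma$, and $\pi(a)$ is the digit that the symbol $a$ stands for. A {\it table} is an array $X\in\Sigma^{n\times n}$ whose rows are the summands. Its sum is
\[
S_\pi(X)=\sum_{\rho=1}^{n}\sum_{i=0}^{n-1} n^i\,\pi(X_{\rho,i})=\sum_{j=0}^{n} n^j\,\pi(b_j),
\]
where the second equality defines the symbols $b_0,\dots,b_n$. We call $b_0$ the last digit and $b_n$ the first digit.

\begin{definition}
A pattern is a nonempty set $J\subseteq\{0,\dots,n\}$. A $J$-sample is $(X,(b_j)_{j\in J})$ for a uniform table $X$. A junk $J$-sample has independent uniform symbols in place of the $b_j$. The key is uniform and is shared by all samples.
\begin{itemize}
\item An algorithm learns $J$ if, given $J$-samples and a fresh table, it outputs the symbols $(b_j)_{j\in J}$ of that table with probability $1-o(1)$.
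\item The advantage of a test is the absolute difference between its acceptance probabilities on samples and on junk samples. We call $J$ pseudorandom if every poly-time test has advantage $n^{-\omega(1)}$.
\end{itemize}
\end{definition}

Algorithms may be randomized, patterns and other parameters are computable in poly-time, and $n$ is assumed large throughout.

In \cite{AS}, the pattern is a single random position other than $n$, and the sample holds an alleged digit with a label saying whether it is right. Such labelled samples can be produced from ours, and those labelled true are ours. For any pattern, one can also ask to classify true and uniformly chosen false expressions, presented equally often. If $J$ is pseudorandom, no poly-time learner reaches accuracy $1/2+1/\poly(n)$ on this task, because on junk the two classes have the same law.

\subsection{Informal results: ends, runs and erasures}

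Call a set of positions {\it interior} if it avoids $n$ and its minimum tends to infinity, however slowly. The results are summarized below.

\begin{center}
\begin{tabular}{ll}
\hline
Displayed digits & Complexity of learning\\
\hline
the first digit & poly-time, by statistical queries\\
the last digit & poly-time, by linear algebra \cite{AS}\\
any $n^{1-\epsilon}$ interior digits & pseudorandom\\
$w$ consecutive interior digits & time $\exp(\widetilde\Theta(n/w))$, up to a polynomial factor\\
all but $O(\log n/\log\log n)$ digits & poly-time, wherever the erasures are\\
all but $\log^5 n$ digits & pseudorandom, for suitable erasures\\
\hline
\end{tabular}
\end{center}
The algorithms are unconditional. The lower bounds use the forms of LWE stated next.

\section{Results}

\subsection{Definitions and models}

Let $\chi$ be the centered Gaussian of standard deviation $k$, rounded to an integer and truncated to $[-k^2,k^2]$. Let $q$ be a power of two. The problem $\LWE(k,q)$ is to distinguish pairs $(a,\langle a,r\rangle+e \bmod q)$ from uniform pairs. Here $r\sim\chi^k$ is drawn once, and each pair has a fresh uniform $a\in\Z_q^k$ and a fresh $e\sim\chi$. This is the normal form of Regev's problem \cite{Reg}, and it is as hard as the form with a uniform secret \cite{ACPS}. We use three assumptions.
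\begin{itemize}
\item[(A1)] For every $q\le k^{O(1)}$, poly-time algorithms have advantage $k^{-\omega(1)}$ on $\LWE(k,q)$.
\item[(A2)] The same holds for every fixed $\epsilon>0$ and every $q\le 2^{k^{1-\epsilon}}$.
\item[(A3)] For some $c>0$, all large $k$ and all $q\le 2^k$, advantage $k^{-2}$ requires time $\exp(ck/\log q)$.
\end{itemize}
The last one says that known lattice attacks are optimal up to a logarithmic factor in the exponent.

The problem $\GapSVP_\gamma$ is to decide whether the shortest nonzero vector of a given rational lattice of rank $N$ has length at most $1$ or more than $\gamma(N)$. We use the following published results.

\begin{fact}[\cite{BLPRS,ACPS}]\label{f1}
Let $k^2\le q\le k^{O(1)}$. If a poly-time algorithm has inverse-polynomial advantage on $\LWE(k,q)$ for all large $k$, then $\GapSVP_\gamma$ has a poly-time algorithm for some polynomial $\gamma$.
\end{fact}

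\begin{fact}[\cite{Sch,AKS}]\label{f2}
Given a rational lattice of rank $N$ and $2\le\beta\le N$, one can find a nonzero vector within a factor $\beta^{O(N/\beta)}$ of the shortest, in time $2^{O(\beta)}$ times a polynomial in the input length. For $\beta=N$ one can find a shortest vector.
\end{fact}

\begin{fact}[\cite{LM}]\label{f3}
Let $\gamma$ be a polynomial. With an oracle for $\GapSVP_\gamma$, one can find in poly-time a shortest vector of any lattice in which all vectors not parallel to it are more than $\gamma$ times longer.
\end{fact}

Assumption (A2) also has a worst-case basis. It follows from the quantum hardness of $\GapSVP$ with factors $2^{N^{1-\epsilon}}$ \cite{Reg,PRS}.

\begin{definition}
A pattern is $(w,g)$-spaced if it is covered by intervals $[j,j+w')$ of lengths $w'\le w$ whose extensions $[j-g,j+w')$ are pairwise disjoint and contained in $[0,n)$. The extensions are called segments.
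\end{definition}

In words, the first digit is erased, and each displayed run has length at most $w$ and has $g$ erased digits just below it.

\subsection{Positive results}

\begin{theorem}\label{pos}
Let $J$ be a pattern.
\begin{itemize}
\item[(a)] If $J$ contains $w$ consecutive positions, $1\le w\le n$, then it can be learned from $\poly(n)$ samples in time $\poly(n)\,(2n/w)^{O(n/w)}$.
\item[(b)] If $n\in J$, then it can be learned in poly-time with statistical queries of tolerance $n^{-4}$.
\item[(c)] If $0\in J$, then it can be learned in poly-time.
\end{itemize}
\end{theorem}

Part (c) is the observation of \cite{AS}, and we include a proof that covers composite $n$. Erasing $O(\log n/\log\log n)$ digits always leaves a run of length $\Omega(n\log\log n/\log n)$, for which (a) is polynomial.

\begin{remark}
By the emulation theorems of \cite{AS,AKMSS}, SGD on a poly-size net solves the true/false task in each poly-time case above. In case (b), gradient descent does so for every batch size, in the bounded-precision model of \cite{AKMSS}.
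\end{remark}

\subsection{Negative results}

Throughout the paper we set
\[
\kappa=\Big\lfloor \frac{n}{5000\ln n}\Big\rfloor,\qquad k=\Big\lfloor \frac{\kappa}{1000\ln n}\Big\rfloor=\Theta\Big(\frac{n}{\log^2 n}\Big).
\]

\begin{theorem}\label{neg}
There is an absolute constant $C$ with the following property. Suppose that a test has advantage $\eta$ on $T$ samples with $(w,g)$-spaced patterns, where $w,g\le n$. The patterns may vary from sample to sample, independently of the key and the tables. Suppose that
\begin{align}
n^{g}\ge Cn^2T/\eta^2\qquad\text{and}\qquad q\ge Cn^{w+4}T/\eta^2. \label{cond}
\end{align}
Then $\LWE(k,q)$ can be solved with advantage $1/n$, using $O(\eta^{-2})$ calls to the test and $\poly(n,T,1/\eta,\log q)$ further time.
\end{theorem}

The dimension $k$ does not decrease with $w$. This is what allows the lower bound to meet Theorem \ref{pos}(a).

\begin{corollary}\label{cor}
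Let $\epsilon>0$, and let $J$ be interior.
\begin{itemize}
\item[(a)] Under (A1), $J$ is pseudorandom if $|J|=O(1)$.
\item[(b)] Under (A2), $J$ is pseudorandom if $|J|\le n^{1-\epsilon}$. Moreover, some pattern that erases at most $n^\epsilon$ digits is pseudorandom.
\item[(c)] Under (A3), if $J$ is an interval of length $w$, then any test with polynomially many samples and inverse-polynomial advantage takes time $\exp(\Omega(n/(w\log^3 n)))/\poly(n)$. Moreover, some pattern that erases at most $\log^5 n$ digits is pseudorandom.
\end{itemize}
\end{corollary}

\begin{remark}
These bounds apply to ordinary addition, with $\pi$ the identity, whenever the learner is equivariant in law under renaming the symbols. Such a learner has the same accuracy for every key. This is the symmetry argument of \cite{AS}. It covers nets whose symbols enter and leave through embedding tables with i.i.d.\ initial rows, trained by SGD. The rest of the architecture is arbitrary, and no gradient noise is required.
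\end{remark}

The next theorem shows that a lattice assumption cannot be avoided.

\begin{theorem}\label{equiv}
The following are equivalent.
\begin{itemize}
\item[(i)] For some polynomial $\gamma$, $\GapSVP_\gamma$ has a poly-time algorithm.
\item[(ii)] For some constant $w$, every pattern containing $w$ consecutive positions can be learned in poly-time.
\item[(iii)] For some interior $J$ with $|J|=O(1)$, a poly-time test has inverse-polynomial advantage for all large $n$.
\end{itemize}
\end{theorem}

\subsection{Proof techniques: cubes of keys, lossy matrices and exchanges}

{\bf Negative results.} A run of digits is a rounded linear function of $\pi$ modulo a power of $n$. It differs from an LWE sample in two ways. The secret must be a permutation, and the coefficients are symbol counts, which are far from uniform. We handle both by restricting the key to a $\kappa$-dimensional cube of permutations. Along this cube, the coefficients of a random column are nearly uniform modulo $n$, and one can sample a column with prescribed coefficients.

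This leads to LWE with a binary secret and a modulus of about $n^w$. The usual reductions to binary secrets divide the dimension by the logarithm of the modulus, which would stop the argument at $w\approx\sqrt n$. We give a reduction that loses a factor $O(\log n)$ for every modulus. It has a constant statistical error. We can afford this because renaming the symbols amplifies any advantage.

\medskip\noindent
{\bf Positive results.} The key gives a short vector in a lattice built from the samples, and we must show that there is no other one. The difficulty is that the displayed symbols enter the lattice and depend on the table. We use exchanges inside a column that preserve its sum. They leave every displayed symbol unchanged, but they move any candidate vector that is not an affine function of the key.

\section{Related literature}

\subsection{Arithmetic and gradient methods}

The task, the last-digit algorithm and the comparison with junk data are from \cite{AS}. The power of gradient methods relative to PAC and statistical query learning was refined in \cite{AKMSS}. Cross-predictability gives no bound against general algorithms, as the last digit shows.

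Abbe and Boix-Adser\`a \cite{AB} combine symmetry with a noisy-parity assumption to show that SGD on Gaussian-initialized fully connected nets fails to learn a sum modulo $8$ from noisy labels. Eppstein \cite{Epp} proved that solving a single addition puzzle with an unknown alphabet is NP-complete when the base grows. Takhanov \cite{Tak} studies the hardness of finding a modular multiplier from one bit of each product. We know of no earlier hardness result against general algorithms for the task of \cite{AS}, and of no earlier algorithm for its interior digits.

\subsection{Rounding and binary secrets}

Cryptographic hardness of learning goes back to \cite{KV,Kha}; see \cite{Var} for a recent use of LWE. Using rounding to absorb the LWE error is the idea of Banerjee, Peikert and Rosen \cite{BPR}, developed for bounded numbers of samples in \cite{AKPW,BGMRR}. Obtaining non-uniform coefficients by sampling preimages of uniform ones is an idea of \cite{BLMR}.

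Lemma \ref{binary} follows the lossy-matrix method of \cite{GKPV,AKPW}. Those reductions, like the ones in \cite{BLPRS,Mic}, need binary secrets of length about $k\log q$. We make the lossy factor short and replace the leftover hash lemma by the standard superadditivity of mutual information. This gives length $O(k\log k)$ for tests of constant advantage.

\subsection{Lattice algorithms for learning}

Recovering unknowns from truncated linear congruences by lattice reduction is classical \cite{FHKLS}. For a periodic neuron on Gaussian inputs, Song, Zadik and Bruna \cite{SZB} prove hardness at inverse-polynomial noise and give a lattice algorithm at exponentially small noise. Our run length plays the role of their precision. The lattice below is the usual one, and the new step is the uniqueness proof for tables.

\section{Proofs of negative results}

\subsection{A cube of keys}

Let $h=\lfloor n/(2\kappa)\rfloor$, so that $h\ge 2000\ln n$. Choose $\kappa$ disjoint blocks of $2h$ symbols, and split each block into $h$ pairs. Let $\tau_i$ swap the two symbols of each pair in block $i$ and fix all other symbols. For $s\in\{0,1\}^\kappa$ and $a\in\Sigma$, put
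\[
\pi_s=\tau_1^{s_1}\cdots\tau_\kappa^{s_\kappa},\qquad v(a)=\big(a,\ \tau_1(a)-a,\ \dots,\ \tau_\kappa(a)-a\big)\in\Z^{\kappa+1}.
\]
The blocks are disjoint, so over the integers
\begin{align}
\pi_s(a)=\langle v(a),(1,s)\rangle. \label{linear}
\end{align}
For a column $c\in\Sigma^n$, let $V(c)=\sum_\rho v(c_\rho)$. For $t\in\Z_n^{\kappa+1}$, let $\nu(t)$ be the number of columns with $V(c)\equiv t\pmod n$.

\begin{lemma}\label{flat}
One can choose the blocks and pairs in expected poly-time so that, for all $t$,
\[
\big|\nu(t)/n^{n-\kappa-1}-1\big|\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\mathbf e(x)$ for the $x$-th power of a primitive $n$-th root of unity. We require that, for each block and each nonzero $(\alpha,\beta)\in\Z_n^2$,
\begin{align}
\Big|\sum_{\text{pairs }\{x,y\}}\frac{\mathbf e(\alpha x+\beta y)+\mathbf e(\alpha y+\beta x)}{2}\Big|\le \frac h2. \label{bias}
\end{align}
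Take the pairs from a uniform ordering of $\Sigma$, and reveal those of one block one at a time. Given the earlier pairs of that block, the next pair is within total variation distance $4h/n\le 2/\kappa$ of uniform on $\Z_n^2$. Its term in \eqref{bias} therefore has conditional mean at most $4/\kappa\le1/4$ in modulus. Azuma's inequality for the real and imaginary parts shows that \eqref{bias} fails with probability at most $4e^{-h/288}\le 4n^{-6}$. There are at most $n^3$ conditions. They can be checked in poly-time, so we resample until all of them hold.

Let $\xi=(\xi_0,\dots,\xi_\kappa)\in\Z_n^{\kappa+1}$, and let $u$ be the number of $i\ge1$ with $(\xi_0,\xi_i)\ne(0,0)$. On block $i$ we have $\langle\xi,v(a)\rangle=(\xi_0-\xi_i)a+\xi_i\tau_i(a)$. By \eqref{bias}, each of these $u$ blocks contributes at most $h$ in modulus to $\sum_a\mathbf e(\langle\xi,v(a)\rangle)$, although it has $2h$ terms. Hence for a uniform column $c$,
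\begin{align}
|\E\,\mathbf e(\langle\xi,V(c)\rangle)|\le(1-uh/n)^n\le e^{-uh}. \label{decay}
\end{align}
Separating $\xi_0=0$ from $\xi_0\ne0$, the sum of these bounds over $\xi\ne0$ is at most
\[
(1+ne^{-h})^\kappa-1+n^{\kappa+1}e^{-\kappa h}\le n^{-2}.
\]
Fourier inversion gives the claim.
\end{proof}

Fix such a choice. The next lemma converts a vector of coefficients into columns, with no statistical error.

\begin{lemma}\label{sampler}
For $L\le n$, there is a poly-time procedure which, given $y\in\Z_{n^L}^{\kappa+1}$, fails with probability at most $1/2$ and otherwise outputs columns $c_0,\dots,c_{L-1}$ with
\begin{align}
\sum_{i<L}n^iV(c_i)\equiv y\pmod{n^L}. \label{target}
\end{align}
Every solution of \eqref{target} is output with the same probability $p_L$, which does not depend on $y$.\footnote{We allow coins with rational probabilities. Simulating them with fair bits adds an exponentially small error.}
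\end{lemma}

\begin{proof}
First, one can compute $\nu(t)$ and sample uniformly from the columns that it counts. For each block $i$, each length $m\le n$ and each residue $u$, count the strings of $m$ symbols from that block with $\sum a\equiv u$ and $\sum(\tau_i(a)-a)\equiv t_i$ modulo $n$. This is a dynamic program over the length and two residues. Treat the symbols outside the blocks as one more block, without the second constraint. Then combine the blocks one at a time, keeping track of $(m,u)$ and using binomial coefficients to interleave the rows. The entry $(n,t_0)$ is $\nu(t)$, and backtracking gives a uniform sample.

Let $\nu^+=(1+n^{-2})n^{n-\kappa-1}$. For $i=0,\dots,L-1$, set
\[
t^{(i)}=n^{-i}\Big(y-\sum_{i'<i}n^{i'}V(c_{i'})\Big)\bmod n.
\]
The division is exact by the earlier steps. Fail with probability $1-\nu(t^{(i)})/\nu^+$. Otherwise draw $c_i$ uniformly subject to $V(c_i)\equiv t^{(i)}$. By Lemma \ref{flat}, the total failure probability is at most $2L/n^2$. Each solution of \eqref{target} is produced with probability $p_L=(\nu^+)^{-L}$.
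\end{proof}

\subsection{Binary secrets for a large modulus}

For integers $1\le F\le Q$ and $s\in\{0,1\}^\kappa$, let $P_s$ be the uniform distribution on
\[
\{y\in\Z_Q^{\kappa+1}:\ \langle y,(1,s)\rangle\bmod Q\in[0,F)\}.
\]
Equivalently, $y_1,\dots,y_\kappa$ are uniform and $y_0=f-\sum_i s_iy_i$, with $f$ uniform in $[0,F)$. Let $P_\star$ be uniform on $\Z_Q^{\kappa+1}$.

\begin{lemma}\label{binary}
Suppose that a test accepts $M$ samples of $P_s$, for a uniform $s$, with probability at least $1/2$ more than it accepts $M$ samples of $P_\star$. Suppose that
\begin{align}
M(\kappa+2)(2k^2Q/q+1)\le F/20. \label{flood}
\end{align}
Then one call to the test solves $\LWE(k,q)$ with advantage at least $3/(20(\kappa+1))$.
\end{lemma}

\begin{proof}
We first distinguish two laws on matrices $Y\in\Z_q^{M\times(\kappa+1)}$. Under the first, $Y$ is uniform. Under the second, $Y=AR+E\bmod q$, where $A\in\Z_q^{M\times k}$ is uniform and the entries of $R\in\Z^{k\times(\kappa+1)}$ and of $E$ are i.i.d.\ under $\chi$. Residues modulo $q$ are represented in $[0,q)$.

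Change the modulus entrywise by setting $\widetilde Y=\lfloor(QY+U)/q\rfloor$, where $U$ has independent uniform integer entries in $[0,Q)$. Draw $\zeta=(s,\beta)\in\{0,1\}^{\kappa}\times\{0,1\}$ and $f\in\{0,\dots,F-1\}^M$ uniformly. Give the test the rows of the matrix whose first column is $f-\widetilde Y\zeta\bmod Q$ and whose other columns are the first $\kappa$ columns of $\widetilde Y$. Guess $\beta=0$ if it accepts and $\beta=1$ otherwise.

If $Y$ is uniform, then so is $\widetilde Y$. The rows are then samples of $P_s$ when $\beta=0$ and of $P_\star$ when $\beta=1$. The guess is right with probability at least $3/4$.

Now let $Y=AR+E\bmod q$. The entries of $\widetilde Y-(Q/q)Y$ are at most $Q/q+1$ in absolute value, and those of $E$ are at most $k^2$. Therefore
\[
\widetilde Y\zeta\equiv\lfloor(Q/q)AR\zeta\rfloor+\Delta\pmod Q,\qquad \|\Delta\|_\infty\le(\kappa+2)(2k^2Q/q+1),
\]
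for an integer vector $\Delta$. The vector $f$ is independent of everything else. By \eqref{flood}, dropping $\Delta$ changes the joint law of $\beta$ and the test's input by at most $1/20$ in total variation. After this change, the input is a randomized function of $(R,R\zeta)$.

It remains to see that this pair says little about $\beta$. Each coordinate of $R\zeta$ takes at most $2(\kappa+1)k^2+1\le n^3$ values. The bits of $\zeta$ are independent given $R$, so in nats
\[
\sum_{i=1}^{\kappa+1}I(\zeta_i;R\zeta\mid R)\le H(R\zeta)\le 3k\ln n.
\]
The columns of $R$ are i.i.d., so the terms on the left are equal. Thus $I(\beta;R,R\zeta)\le 3/1000$. By Pinsker's inequality, the laws of $(R,R\zeta)$ given $\beta=0$ and given $\beta=1$ are at total variation distance at most $\sqrt{6/1000}<1/10$. The guess is therefore right with probability at most $1/2+1/20+1/20=3/5$.

Checking the guess thus separates the two laws of $Y$ with advantage $3/20$. Finally, given an LWE challenge $(A,y)$ with $M$ rows, put $y$ in a uniformly chosen column of $Y$. Fill the earlier columns with fresh vectors $Ar+e$ and the later ones with uniform vectors. The resulting hybrids telescope, and the advantage is divided by $\kappa+1$.
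\end{proof}

\subsection{Proof of Theorem \ref{neg}}

{\bf Amplification.} Take $O(\eta^{-2})$ batches of $T$ samples, and rename the symbols in each batch by an independent uniform permutation. Whatever the original key, the batches now have independent uniform keys. Junk remains junk. Run the test on these batches and on as many junk batches of our own, and accept if the two acceptance frequencies differ by more than $\eta/2$. By Chebyshev's inequality, we obtain a test on $T'=O(T/\eta^2)$ samples that accepts with probability at least $0.95$ for every key, and at most $0.05$ on junk.

\medskip\noindent
{\bf One segment.} Set $Q=n^{w+g}$ and $F=n^g$, and suppose that we have samples from $P$, which is either $P_s$ or $P_\star$. Consider a segment of length $L=g+w'$, and number its positions $0,\dots,L-1$. Reducing a sample modulo $n^L$ gives a sample of the corresponding distribution $P'$ with modulus $n^L$ and the same $F$.

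Draw $y\sim P'$ and uniform symbols $b_g,\dots,b_{L-1}$. Run Lemma \ref{sampler} on $y+\sum_{i=g}^{L-1}n^iv(b_i)$. If it fails, start again with fresh $y$ and $b$. A single attempt produces given columns and symbols with probability
\[
n^{-w'}\,p_L\;P'\Big(\sum_{i<L}n^iV(c_i)-\sum_{g\le i<L}n^iv(b_i)\Big).
\]
If $P=P_\star$, this is constant, so the columns and symbols are independent and uniform. If $P=P_s$, then by \eqref{linear} the output is uniform subject to
\[
\Big(\sum_{i<L}n^i\sum_{\rho}\pi_s(c_{i,\rho})-\sum_{g\le i<L}n^i\pi_s(b_i)\Big)\bmod n^L\in[0,n^g).
\]
For each choice of columns, exactly one $b$ satisfies this. So the columns are uniform, and $b$ lists the digits in positions $g,\dots,L-1$ of the sum of the segment taken alone, under the key $\pi_s$.

\medskip\noindent
{\bf Whole samples.} Generate every segment of every sample in this way. Fill the remaining columns uniformly, and erase the symbols outside the pattern. Under $P_\star$ this gives junk exactly. Under $P_s$ it gives uniform tables, whose displayed digits ignore the carry into each segment.

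With $n$ summands, that carry is at most $n-1$. It affects a displayed digit only if the sum of the segment, taken modulo $n^g$, is at least $n^g-(n-1)$. This residue is uniform, since a single row already makes it so. There are at most $nT'$ segments in all. Thus our samples are within total variation distance $n^{2-g}T'\le1/100$ of true samples with key $\pi_s$, provided that $C$ is large.

The expected number of attempts is at most $2nT'$. We stop after $M=200nT'$ attempts, which changes either experiment with probability at most $1/100$. The amplified test therefore separates $P_s$ from $P_\star$ with advantage at least $0.87$. Finally,
\[
\frac{M(\kappa+2)(2k^2Q/q+1)}{F}\le 200\,T'\Big(\frac{n^{w+4}}{q}+\frac{n^2}{n^g}\Big)\le\frac1{20}
\]
by \eqref{cond}, again for large $C$. Lemma \ref{binary} gives advantage at least $3/(20(\kappa+1))\ge1/n$. \qed

\subsection{Proof of Corollary \ref{cor}}

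Let $T$ and $1/\eta$ be polynomial. Then \eqref{cond} holds for some constant $g$ and some $q=n^{w+O(1)}$. An interior pattern has $\min J\ge g$ for large $n$. Group two successive elements of $J$ together whenever fewer than $g$ positions lie between them. This shows that $J$ is $(w,g)$-spaced with $w\le g|J|$.

If $|J|=O(1)$, then $q=k^{O(1)}$. If $|J|\le n^{1-\epsilon}$, then $q\le2^{k^{1-\epsilon/2}}$. So Theorem \ref{neg} gives (a) and the first claim of (b). An interior interval of length $w$ is $(w,g)$-spaced, and $k/\log q=\Omega(n/(w\log^3 n))$. Since $1/n\ge k^{-2}$, this gives the first claim of (c). That claim is trivial when $q>2^k$.

For the erasure claims, let $g=\lceil\log\log n\rceil$. Cut $[0,n)$ into consecutive pieces of length $w+g$, the last one possibly shorter. Erase position $n$ and the lowest $g$ positions of each piece (all of it, if it is shorter than $g$). The pattern is $(w,g)$-spaced and has $O(gn/w)$ erasures. For (b), take $w=\lceil n^{1-\epsilon/2}\rceil$, assuming as we may that $\epsilon<1$. Then $q\le 2^{k^{1-\epsilon/4}}$. For (c), take $w=\lceil n/\log^{9/2}n\rceil$. Then $k/\log q=\Omega(\log^{3/2}n)$, so the time required by (A3) is super-polynomial. \qed

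\section{Proofs of positive results}

To learn a pattern, it suffices to find a list of keys that contains $\pi$. We then choose any key on the list that agrees with $n^2$ further samples. By a union bound over the $n!$ keys, its error is $O(\log n/n)$ with probability $1-o(1)$.

\subsection{Exchanges that preserve the sum}

View $\pi$ as a vector indexed by $\Sigma$, and let $\one$ be the all-ones vector. Call a vector $z$ with entries in $\Z$, or in $\Z_n$, {\it affine} if $z=\alpha\pi+\beta\one$ for some $\alpha,\beta$ in the same ring. For a column $c$, write $z(c)=\sum_\rho z(c_\rho)$.

\begin{lemma}\label{exchange}
If $z$ is not affine, there is a matching on $\Sigma^n$ that covers at least half of the columns, such that matched columns $c,c'$ satisfy
\[
\pi(c)=\pi(c'),\qquad z(c)\ne z(c'),
\]
and differ in only two rows.
\end{lemma}

\begin{proof}
Name the symbols by their digits, so that $\pi$ is the identity. The function $D(x)=z(x+1)-z(x)$ on $\{0,\dots,n-2\}$ is not constant. Hence at least $2(n-2)$ ordered pairs $(x,y)$ have $D(x)\ne D(y)$. Keep at least $n-2$ of them in which $x$ has a fixed parity. For each, match $(x,y+1)$ with $(x+1,y)$. The parity condition makes this a matching on $\Sigma^2$. It covers at least $2(n-2)$ points, preserves the digit sum, and changes the $z$-sum by $D(x)-D(y)\ne0$.

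Divide the rows into $\lfloor n/2\rfloor$ disjoint pairs. In a column, find the first pair of rows whose entries are covered, and replace these entries by their partner. This is an involution on the columns that have such a pair. The fraction of columns that have none is at most $(1-2(n-2)/n^2)^{\lfloor n/2\rfloor}=e^{-1}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}(c)]
A sample with last column $c$ gives the linear equation $z(c)\equiv z(b_0)\pmod n$, which $z=\pi$ satisfies. Matched columns have the same $b_0$. By Lemma \ref{exchange}, a non-affine $z\in\Z_n^n$ therefore satisfies the equation with probability at most $3/4$. So $\lceil5n\ln n\rceil$ samples exclude all non-affine vectors with probability $1-o(1)$. The vector $\alpha\pi+\beta\one$ satisfies an equation exactly when $\beta\equiv0$. The solutions are thus the $n$ multiples of $\pi$. We list them using the Smith normal form and keep those that are permutations.
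\end{proof}

\subsection{Learning from a run}

Suppose that positions $j,\dots,L-1$ are displayed, where $L=j+w\le n$. A sample with columns $c_0,c_1,\dots$ defines the linear form
\[
\psi(z)=n^{-L}\Big(\sum_{i<L}n^iz(c_i)-\sum_{j\le i<L}n^iz(b_i)\Big),\qquad z\in\Z^\Sigma.
\]
Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\Z$. The displayed digits are correct, so $\|\psi(\pi)\|_{\mathbb T}\le n^{-w}$. Summing geometric series gives
\[
\psi(\one)=1+\frac{n^j-n}{(n-1)n^L},
\]
so also $\|\psi(\one)\|_{\mathbb T}\le n^{-w}$. We show next that non-affine vectors rarely behave like this.

\begin{lemma}\label{anti}
Let $w\ge400$, and let $z\in\Z^\Sigma$ be non-affine with $\|z\|_\infty\le n^{w/4}$. Then
\[
\pp\{\|\psi(z)\|_{\mathbb T}\le n^{-3w/4}\}\le e^{-w/512}.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of integers in $[w/4+3,w/2]$, so that $|I|\ge w/8$. For $t\in I$, the column $c_{L-t}$ has weight $n^{-t}$ in $\psi$. Call $t$ {\it active} if this column is covered by the matching of Lemma \ref{exchange}. In that case let $d_t$ be the absolute difference between its $z$-sum and that of its partner, so that $1\le d_t\le4n^{w/4}$. Define the {\it scale} of $t$ by $\ell_t=t-\lfloor\log_n d_t\rfloor$. Then
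\begin{align}
n^{-w/2}\le n^{-\ell_t}\le d_tn^{-t}<n^{1-\ell_t},\qquad d_tn^{-t}\le4n^{-3}. \label{scale}
\end{align}

We first show that many different scales occur. Let $p_\ell=\sum_{t\in I}\pp\{t\text{ is active and }\ell_t=\ell\}$. The columns are identically distributed, and different $t$ require different values of $\lfloor\log_nd_t\rfloor$. Hence $p_\ell\le1$. Also $\sum_\ell p_\ell\ge|I|/2$. By independence, the scale $\ell$ occurs with probability at least $1-e^{-p_\ell}\ge p_\ell/2$. The expected number of distinct scales is thus at least $|I|/4$. One column changes this number by at most one. By the bounded differences inequality, it is at least $|I|/8$ except with probability $e^{-|I|/32}$.

Now reveal each column up to the matching. This determines the scales. It also determines the sum under $\pi$, and hence every $b_i$. What remains is one independent fair bit for each matched column. If at least $|I|/8$ scales occur, select at least $|I|/16$ active indices whose scales are distinct and of equal parity. Condition on the bits of all other columns. Then
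\[
\psi(z)=\text{constant}+\sum_{t\text{ selected}}\varepsilon_t\,d_tn^{-t},\qquad\varepsilon_t\in\{0,1\}\text{ i.i.d.\ uniform}.
\]
By \eqref{scale}, successive selected weights differ by a factor greater than $n$. So distinct subset sums differ by at least $n^{-w/2}/2>2n^{-3w/4}$, and they all lie in $[0,1/2)$. At most one choice of the bits can therefore give $\|\psi(z)\|_{\mathbb T}\le n^{-3w/4}$. The probability in question is at most
\[
e^{-|I|/32}+2^{-|I|/16}\le2e^{-w/256}\le e^{-w/512}.\qedhere
\]
\end{proof}

Take $m=\lceil512\,n\ln n\rceil$ samples, with forms $\psi_1,\dots,\psi_m$, and define
\[
\Lambda=\Big\{\big(z,\ n^w(\psi_1(z)-y_1),\ \dots,\ n^w(\psi_m(z)-y_m)\big):\ z\in\Z^\Sigma,\ z(0)=0,\ y\in\Z^m\Big\}.
\]
This is a rational lattice of rank $N=n-1+m=O(n\log n)$, with a basis of polynomial bit length. Take $z^*=\pi-\pi(0)\one$, and let each $y_i$ be the integer nearest to $\psi_i(z^*)$. This gives a vector $u^*\in\Lambda$ whose coordinates are at most $n$ in absolute value, so $\|u^*\|_2\le n^2$.

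\begin{lemma}\label{unique}
Let $w\ge400$. With probability $1-o(1)$, every vector of $\Lambda$ of length at most $n^{w/4}$ is an integer multiple of $u^*$.
\end{lemma}

\begin{proof}
Such a vector $u$ has $\|z\|_\infty\le n^{w/4}$ and $\|\psi_i(z)\|_{\mathbb T}\le n^{-3w/4}$ for all $i$. There are at most $n^{wn/2}$ candidates for $z$. By Lemma \ref{anti}, each non-affine candidate meets all $m$ conditions with probability at most $n^{-wn}$. So we may assume that $z$ is affine.

Since $z(0)=0$, we then have $z=\alpha z^*$ for an integer $\alpha$, and $|\alpha|\le n^{w/4}$. The vector $u-\alpha u^*$ has $z$-part zero, so its coordinates are multiples of $n^w$. Its length is at most $n^{w/4}(1+n^2)<n^w$. Hence it is zero.
\end{proof}

Given any nonzero multiple of $u^*$, sort the symbols by their $z$-coordinates. The resulting order is that of $\pi$ or its reverse, so we obtain a list of two keys containing $\pi$.

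\begin{proof}[Proof of Theorem \ref{pos}(a)]
If $n\in J$, use part (b), which is proved below. If $w<400$, list all $n!$ keys, which is within the stated time. Otherwise, by Lemma \ref{unique}, it suffices to approximate the shortest vector of $\Lambda$ within a factor $n^{w/8}\le n^{w/4-2}$.

Let $\beta=\lceil C'(n/w)\ln(2n/w)\rceil$ for a large constant $C'$. If $\beta\ge N$, find a shortest vector. Otherwise,
\[
\frac N\beta\ln\beta=O\Big(\frac{\ln C'}{C'}\Big)\,w\ln n,
\]
so Fact \ref{f2} gives the required factor. In both cases the time is $2^{O(\beta)}\poly(n)$.
\end{proof}

\subsection{Learning from the first digit}

\begin{proof}[Proof of Theorem \ref{pos}(b)]
Let $d=\pi(X_{1,n-1})$ be the leading digit of the first summand, and let $Z=S_\pi(X)/n^n-d/n$. Then $Z$ is independent of $d$, has mean $n/2+O(1)$, and has variance $n/12+O(1)$. For $x\in\frac1n\Z$, put $\phi(x)=\pp\{x\le Z<x+1\}$. For every digit $y$,
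\begin{align}
\pp\{\pi(b_n)=y\mid d\}=\phi(y-d/n). \label{lead}
\end{align}
The variable $n^nZ$ is a sum of independent uniform variables on intervals of integers, so its law is symmetric and log-concave. Convolving with an interval and restricting to an arithmetic progression both preserve log-concavity. Hence $\phi$ is log-concave, and it is non-increasing on $x\ge n/2+\sqrt n$.

Let $y=\lceil n/2+2\sqrt n\rceil$. By Chebyshev's inequality, $|Z-n/2|\ge\sqrt n$ with probability at most $1/12+o(1)$. So some integer $x_0$ within $\sqrt n+1$ of $n/2$ has $\phi(x_0)\ge(11/24-o(1))/\sqrt n$. By the same bound and monotonicity, $\phi(y-1)\le(1/12+o(1))/\sqrt n$. Thus $\phi$ falls by a factor of at least two over the at most $4n^{3/2}$ grid steps from $x_0$ to $y-1$. By log-concavity, each later step multiplies $\phi$ by at most $2^{-1/(4n^{3/2})}$.

The central limit theorem gives $\pp\{Z\ge y\}=\Omega(1)$. Since $Z<n$, monotonicity gives $\phi(y)=\Omega(1/n)$. It follows that \eqref{lead} increases with $d$, in steps of size $\Omega(n^{-5/2})$.

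Query $\pp\{X_{1,n-1}=a,\ b_n=b\}$ for all symbols $a,b$, with tolerance $n^{-4}$. For each $b$, sort the symbols $a$ by the answers to obtain a candidate key. When $b=\pi^{-1}(y)$, the true values increase with $\pi(a)$ in steps of size $\Omega(n^{-7/2})$, so the candidate is $\pi$. Finally, query the accuracy of each of the $n$ candidates on the pattern $J$, and keep the best.
\end{proof}

\subsection{Proof of Theorem \ref{equiv}}

Assume (i), with $\gamma(N)=N^{C}$ for an integer $C$, and take $w=\max(400,8C+8)$. Patterns containing $n$ are covered by Theorem \ref{pos}(b). For the others, Lemma \ref{unique} shows that $u^*$ is a shortest vector of $\Lambda$ and that every vector not parallel to it is more than $n^{w/4-2}\ge N^C$ times longer. Fact \ref{f3} finds $\pm u^*$, which gives (ii).

Assume (ii), and let $J$ consist of $w$ consecutive positions starting at $\lfloor n/2\rfloor$. Run the learner, and accept if it predicts one more sample correctly. This happens with probability $1-o(1)$ on true samples and at most $n^{-w}$ on junk, which gives (iii).

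Assume (iii). As in the proof of Corollary \ref{cor}(a), Theorem \ref{neg} solves $\LWE(k,q)$ for a polynomial $q\ge k^2$, with inverse-polynomial advantage. Every large integer is $k(n)$ for some $n$. Fact \ref{f1} now gives (i). \qed

\subsection{Additional comments on the remaining patterns}

Our reduction from LWE needs the number $g$ of erased digits below a run to tend to infinity. For a single digit at a fixed position $j$, Theorem \ref{neg} and (A1) show only that a poly-time learner needs $\Omega(n^{j-2})$ samples. The construction of segments applies unchanged to every $j\ge1$ with $g=j$, and there is then no incoming carry. It shows that $\{j\}$ is pseudorandom if polynomially many samples of $P_s$, with $Q=n^{j+1}$ and $F=n^j$, are indistinguishable from uniform. This is a uniform-error form of learning with rounding at polynomial modulus \cite{BPR,BGMRR}, and we do not know how to derive it from LWE.

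Abbe and Sandon also expect randomly initialized nets to fail when the entire sum is displayed. We do not settle this. Theorem \ref{pos}(b) shows that such a failure cannot be explained by a statistical query lower bound or by computational hardness of the task. Corollary \ref{cor} shows that, under (A2), erasing $n^\epsilon$ digits is enough to make every efficient learner fail.

\end{document}
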